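\documentclass[onecolumn,prx]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand\atanh{\operatorname{atanh}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand\pf{\noindent\emph{Proof.} }
\newcommand\epf{\hfill$\square$\medskip}

\begin{document}

\title{The Sessak--Monasson formula as a correlation inequality for Ising ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every finite Ising ferromagnet in nonnegative fields $H$ obeys
$m\le\chi\,[H+\psi(m)]$ at each site, where $m$ is the vector of magnetizations, $\chi$ is the
matrix of connected correlations, and $\psi(x)=x/(1-x^2)-\atanh x$ is the pair term of the
Sessak--Monasson formula. The function $\psi$ cannot be lowered anywhere. For zero-field
ferromagnets it follows that the standard and the linear-response-consistent Bethe formulas err on
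opposite sides at every temperature, when errors are weighted by conditional covariances. This gives
error bars for all couplings from exact pair correlations. For homogeneous ferromagnets it follows
that the Curie--Weiss equation of state is extremal at given susceptibility; in particular the
critical isotherm obeys $m\ge\tanh(m+h)$. We also show that in zero field the consistent Bethe
equations have a stable unmagnetized solution on every finite graph, for couplings of any sign.
\end{abstract}

\maketitle

\section{Introduction: Linear response methods and rigorous bounds}

Linear response (LR) turns a mean-field approximation into a formula for the inverse correlation
matrix, and such formulas are basic tools for the inverse Ising
problem~\cite{Kappen,RT,Review}. Raymond and Ricci-Tersenghi~\cite{RR} proposed to fix the
correlation parameters of a cluster approximation by demanding agreement with LR, rather than by
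maximum entropy. At the Bethe level this yields the formula of Sessak and Monasson~\cite{SM}. They
observed, numerically and at weak coupling, that the modification overshoots, so that its errors
tend to be opposite in sign to the standard ones. They left open whether the method provides a bound
on the free energy, and whether its equations can be guaranteed to have a solution.

We show that for ferromagnets the overshoot reflects an exact correlation inequality, valid on every
graph and at every temperature. In the inverse problem the inequality certifies the inferred
couplings. In the direct problem it shows that, for homogeneous ferromagnets, mean-field theory
with its coupling fixed by LR bounds the magnetization and the field dependence of the free energy.
A separate argument settles the existence of solutions at the Bethe level in zero field.

We absorb the inverse temperature into the couplings $J_{ij}=J_{ji}$ (with $J_{ii}=0$) and the fields
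$H_i$. Let $V$ be a set of $N$ sites. For $U\subseteq V$ put
\begin{equation}
 Z_U(H)=2^{-|U|}\sum_{\sigma\in\{\pm1\}^U}
 \exp\Big(\tfrac12\sum_{i,j\in U}J_{ij}\sigma_i\sigma_j+\sum_{i\in U}H_i\sigma_i\Big),
 \qquad Z_\emptyset=1,
\end{equation}
\begin{equation}
 m^U_k=\frac{\partial\log Z_U}{\partial H_k},\qquad
 \chi^U_{kl}=\frac{\partial^2\log Z_U}{\partial H_k\,\partial H_l}.
\end{equation}
These derivatives vanish when an index lies outside $U$. We omit the label $U$ when $U=V$. A
\emph{ferromagnet} has all $J_{ij}\ge0$. Inequalities between vectors or matrices are entrywise.

The function that appears throughout is
\begin{equation}
 \psi(x)=\frac{x}{1-x^2}-\atanh x=\sum_{n\ge1}\frac{2n}{2n+1}\,x^{2n+1}.
 \label{eq:psi}
\end{equation}
It is odd and increasing on $(-1,1)$, and $|\psi(x)|\le|x|^3/(1-x^2)$. In zero field, the Bethe
approximation with pair parameters $C_{ij}$ predicts~\cite{RR}
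\begin{equation}
 [\chi^{-1}]_{ij}\approx-J_{ij}-\psi(C_{ij}),\qquad i\ne j.
 \label{eq:bethe}
\end{equation}
The standard method takes $C_{ij}=\tanh J_{ij}$. The consistent method takes $C_{ij}=\chi_{ij}$,
which gives the Sessak--Monasson formula when all pairs are included. Naive mean field omits $\psi$.

The rigorous results we know of for these methods concern the standard versions. For ferromagnets,
naive mean field overestimates the magnetization~\cite{Thompson}, and the Bethe approximation
underestimates the partition function~\cite{Ruozzi}. Bethe LR overestimates the correlations as long
as its paramagnetic solution is stable~\cite{Fisher,Saade}. The closest antecedents of our
inequality come from random currents. They are the tree diagram bound of Aizenman~\cite{Aizenman},
and the differential inequalities of Aizenman, Barsky and Fern\'andez~\cite{ABF} and of
Duminil-Copin and Tassion~\cite{DT}. We compare with the first two in Sec.~\ref{sec:expansions}.

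\section{A general inequality for linear response}

\begin{theorem}\label{thm:main}
For every finite ferromagnet, all fields $H\ge0$ and every site $k$,
\begin{equation}
 \sum_l\chi_{kl}\,\big[H_l+\psi(\tanh H_l)\big]\;\le\;m_k\;\le\;
 \sum_l\chi_{kl}\,\big[H_l+\psi(m_l)\big].
 \label{eq:main}
\end{equation}
\end{theorem}

For an isolated spin both sides are equalities, so $\psi$ cannot be lowered at any point of $[0,1)$
in the upper bound. The lower bound is a slight refinement of $\chi H\le m$, a consequence of the
GHS inequality~\cite{GHS}. It follows from a standard argument, given in
Appendix~\ref{app:currents}. The upper bound is the main result. It limits how concave the
magnetization can be, and it does not involve the couplings.

The proof starts from two expansions over deleted sets of sites.

\begin{lemma}\label{lem:exp}
Fix a ferromagnet and a vector $f\ge0$. There are numbers $a_f(S)\ge0$ and $b_{kl}(A)\ge0$, indexed
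by subsets of $V$, such that for all $U\subseteq V$ and all real $H$,
\begin{align}
 Z_U(H+f)\,Z_U(H-f)&=\sum_{S\subseteq U}a_f(S)\,Z_{U\setminus S}(H)^2,\label{eq:expa}\\
 Z_U(H)^2\,\chi^U_{kl}(H)&=\sum_{A\subseteq U}b_{kl}(A)\,Z_{U\setminus A}(H)^2.\label{eq:expb}
\end{align}
\end{lemma}

These come from the familiar conditioning on a cluster of a double current~\cite{Aizenman,ABF,DT};
Watanabe~\cite{Watanabe} uses expansions of the same form in imaginary fields. They are derived in
Appendix~\ref{app:currents}. What matters here is that the coefficients depend on neither $U$ nor
$H$. One expansion can therefore be inserted into the other.

\begin{lemma}\label{lem:mix}
For a ferromagnet, $U\subseteq V$, $f\ge0$ and real $H$, there is a probability distribution $\pi$ on
the subsets of $U$ such that, for all $j$ and $l$,
\begin{align}
 \tfrac12\big[m^U_j(H+f)+m^U_j(H-f)\big]&=\sum_S\pi(S)\,m_j^{U\setminus S}(H),\label{eq:mixm}\\
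 \tfrac12\big[\chi^U_{jl}(H+f)+\chi^U_{jl}(H-f)\big]&\ge\sum_S\pi(S)\,\chi_{jl}^{U\setminus S}(H).
 \label{eq:mixchi}
\end{align}
\end{lemma}

\pf Write $Z^\pm_U=Z_U(H\pm f)$ and set $\pi(S)=a_f(S)Z_{U\setminus S}(H)^2/(Z_U^+Z_U^-)$. By
(\ref{eq:expa}) this is a probability distribution. Differentiating (\ref{eq:expa}) in $H_j$ gives
(\ref{eq:mixm}).

Next apply (\ref{eq:expb}) on $U\setminus S$, exchange the sums, and apply (\ref{eq:expa}) on
$U\setminus A$:
\[
 Z_U^+Z_U^-\sum_S\pi(S)\,\chi^{U\setminus S}_{jl}(H)
 =\sum_{\substack{S,A\subseteq U\\ S\cap A=\emptyset}}a_f(S)\,b_{jl}(A)\,Z_{U\setminus(S\cup A)}(H)^2
 =\sum_{A\subseteq U}b_{jl}(A)\,Z^+_{U\setminus A}Z^-_{U\setminus A}.
\]
With $r^\pm_A=Z^\pm_{U\setminus A}/Z^\pm_U$, the right side of (\ref{eq:mixchi}) is therefore
\[
 \sum_Ab_{jl}(A)\,r_A^+r_A^-\le\tfrac12\sum_Ab_{jl}(A)\big[(r_A^+)^2+(r_A^-)^2\big].
\]
By (\ref{eq:expb}) at the fields $H\pm f$, the last sum is the left side of (\ref{eq:mixchi}). \epf

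\noindent\emph{Proof of the upper bound in Theorem~\ref{thm:main}.}
Fix $H\ge0$ and put $v_l=H_l+\psi(m_l^V(H))$. Griffiths' inequalities~\cite{Griffiths} give
$0\le m_l^U(H)\le m_l^V(H)$ for all $U\subseteq V$, so $v\ge0$. Let
$\partial_v=\sum_lv_l\,\partial/\partial H_l$ be the derivative along this fixed vector. We prove by
induction on $|U|$ that, at the given field $H$,
\begin{equation}
 \partial_v\,m_k^U\ge m_k^U\qquad\text{for all }U\subseteq V\text{ and all }k.
 \label{eq:induction}
\end{equation}
The case $U=V$ is the theorem. If $k\notin U$ both sides vanish, which covers $U=\emptyset$.

Let $k\in U$, $W=U\setminus\{k\}$ and $f_j=J_{kj}$. Summing over $\sigma_k$ shows that
$m^U_k=\tanh\theta$, where
\begin{equation}
 \theta=H_k+\frac12\log\frac{Z_W(H+f)}{Z_W(H-f)}=H_k+\int_0^1\sum_jf_j\,T_j(s)\,ds,
 \label{eq:theta}
\end{equation}
and $T_j(s)=\frac12[m_j^W(H+sf)+m_j^W(H-sf)]$. Let $\pi_s$ be the distribution of
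Lemma~\ref{lem:mix} for $W$ and $sf$. Using (\ref{eq:mixchi}) with $v\ge0$, then the induction
hypothesis, then (\ref{eq:mixm}), we obtain
\[
 \partial_vT_j(s)\ge\sum_S\pi_s(S)\,\partial_vm_j^{W\setminus S}
 \ge\sum_S\pi_s(S)\,m_j^{W\setminus S}=T_j(s).
\]
Since $f\ge0$, differentiating (\ref{eq:theta}) gives
\[
 \partial_v\theta\ge v_k+\theta-H_k=\theta+\psi(m_k^V)\ge\theta+\psi(m_k^U)
 =\frac{m_k^U}{1-(m_k^U)^2}.
\]
Finally $\partial_vm_k^U=[1-(m_k^U)^2]\,\partial_v\theta$, which proves (\ref{eq:induction}). \epf

\section{Comparison of methods}

In zero field $\chi_{ij}=\langle\sigma_i\sigma_j\rangle$. This matrix is positive definite, because
every configuration has positive probability. Write
\begin{equation}
 K=\chi^{-1},\qquad\Phi_{ij}=K_{ij}+J_{ij},\qquad
 \chi^{(i)}_{jk}=\chi_{jk}-\chi_{ij}\chi_{ik}.
\end{equation}
Thus $\Phi_{ij}$ is the exact quantity that (\ref{eq:bethe}) approximates by $-\psi(C_{ij})$. The
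matrix $\chi^{(i)}$ is the covariance conditional on $\sigma_i=+1$. For a ferromagnet its entries are
nonnegative, by (\ref{eq:expb}).

\begin{theorem}\label{thm:bracket}
For every finite ferromagnet in zero field and all $i\ne k$,
\begin{equation}
 -\sum_{j\ne i}\psi(\chi_{ij})\,\chi^{(i)}_{jk}\;\le\;\sum_{j\ne i}\Phi_{ij}\,\chi^{(i)}_{jk}\;\le\;
 -\sum_{j\ne i}\psi(\tanh J_{ij})\,\chi^{(i)}_{jk}.
 \label{eq:bracket}
\end{equation}
\end{theorem}

The left side is the value given by the consistent method with all pairs included. The right side
is the value given by the standard method. So in each of these $N(N-1)$ weighted sums the two
methods err in opposite directions.

\medskip
\pf Condition on $\sigma_i=+1$. The other spins form a ferromagnet with fields $H_j=J_{ij}$. By
spin-flip symmetry its magnetizations are $\chi_{ij}$ and its covariances are $\chi^{(i)}_{jk}$.
Theorem~\ref{thm:main} gives
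\begin{equation}
 \sum_{j\ne i}\big[J_{ij}+\psi(\tanh J_{ij})\big]\chi^{(i)}_{jk}\le\chi_{ik}\le
 \sum_{j\ne i}\big[J_{ij}+\psi(\chi_{ij})\big]\chi^{(i)}_{jk}.
 \label{eq:pinned}
\end{equation}
From $K\chi=I$ and $\chi^{(i)}_{ik}=0$ we have $\sum_{j\ne i}K_{ij}\chi^{(i)}_{jk}=-\chi_{ik}$.
Substituting this for the middle term of (\ref{eq:pinned}) gives (\ref{eq:bracket}). \epf

\subsection{Weak field and high temperature expansions}
\label{sec:expansions}

At high temperature, Ref.~\cite{RR} finds that the leading term of $-\psi(\chi_{ij})-\Phi_{ij}$ is
$-2\sum_kJ_{ij}J_{ik}^2J_{jk}^2$. Theorem~\ref{thm:bracket} shows that for ferromagnets this sign
persists, in the weighted sense, at all temperatures.

At third order in $H$, the upper bound in (\ref{eq:main}) reads
\begin{equation}
 -\sum_{a,b,c}u_4(k,a,b,c)\,H_aH_bH_c\le2\sum_l\chi_{kl}\Big(\sum_a\chi_{la}H_a\Big)^3,
\end{equation}
where $\chi$ and the fourth cumulant $u_4$ are taken in zero field. This is the tree diagram
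bound~\cite{Aizenman}, summed against $H$, with its exact constant. Theorem~\ref{thm:main} extends it
to finite fields.

For a homogeneous model in a uniform field $h$, the inequality of Ref.~\cite{ABF} combined with GHS
gives $m\le(h+\hat Jm^3)\,\partial_hm+m^3$, where $\hat J=\sum_jJ_{ij}$. Theorem~\ref{thm:main} gives
$m\le[h+\psi(m)]\,\partial_hm$. The two have the same order in $m$, since
$\psi(m)=\frac23m^3+O(m^5)$. The second, however, is an equality in mean-field theory at every
temperature and every positive field. Integrating it therefore gives an extremal principle for the
whole equation of state.

\subsection{Direct problem}

For $c\ge0$ and $h>0$, let $M(c,h)$ be the positive solution of the Curie--Weiss equation
$M=\tanh(cM+h)$. Let $P(c,h)=\int_0^hM(c,h')\,dh'$ be the corresponding pressure, measured from zero
field. For a ferromagnet in the uniform field $h$ define
\begin{equation}
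 m(h)=\max_km_k(h),\qquad\chi_0=\max_k\sum_l\chi_{kl}(0),\qquad\hat J=\max_k\sum_lJ_{kl}.
\end{equation}
The \emph{effective coupling} $c(h)$ is defined by $m(h)=\tanh[c(h)m(h)+h]$.

\begin{theorem}\label{thm:eos}
(a) For every finite ferromagnet, $c(h)$ is nondecreasing on $h>0$. It tends to $1-1/\chi_0$ as
$h\to0$ and to $\hat J$ as $h\to\infty$. In particular
\begin{equation}
 M(1-1/\chi_0,\,h)\le m(h)\le M(\hat J,h).
 \label{eq:eos}
\end{equation}

(b) Suppose also that all sites are equivalent under symmetries of $J$. Then for all $h_0,h\ge0$,
with $c_0=c(h_0^+)$,
\begin{equation}
 \frac1N\log\frac{Z(h)}{Z(h_0)}\ge P(c_0,h)-P(c_0,h_0).
 \label{eq:pressure}
\end{equation}

(c) The monotonicity of $c$ and the bounds (\ref{eq:eos}) also hold for translation-invariant
ferromagnets on $\mathbb Z^d$ with $\hat J<\infty$. Here $m(h)$ and $\chi_0\in[1,\infty]$ are the
limits with free boundary conditions.
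\end{theorem}

The proof is in Appendix~\ref{app:eos}. The upper bound in (\ref{eq:eos}) is the classical
one~\cite{Thompson}. The lower bound is mean-field theory with its coupling chosen to reproduce the
exact linear response. Among homogeneous ferromagnets of a given susceptibility, the Curie--Weiss
model thus has the smallest magnetization at every field. By (\ref{eq:pressure}), the exact pressure
is the upper envelope of a family of Curie--Weiss pressures, each shifted by a constant.

At the critical point on $\mathbb Z^d$ one has $\chi_0=\infty$~\cite{Aizenman,ABF}. Hence
\begin{equation}
 m(h)\ge\tanh[m(h)+h]\quad\text{for all }h>0,\qquad
 \liminf_{h\to0}\frac{m(h)}{h^{1/3}}\ge3^{1/3}.
 \label{eq:critical}
\end{equation}
The exponent $1/3$ is known~\cite{ABF}; the new statement is the universal curve. For
nearest-neighbor models this curve is attained as $d\to\infty$, because $1\le c(h)\le\hat J$ and the
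critical value of $\hat J$ tends to $1$~\cite{FSS}.

In the ordered phase, with $m^*=m(0^+)>0$, part (c) gives $m(h)\ge M(c^*,h)$ for
$c^*=\atanh(m^*)/m^*$. The two sides agree as $h\to0$. The susceptibility at $h=0^+$ is therefore at
least $m^*/\psi(m^*)$, which is its Curie--Weiss value at the same magnetization.

Zero-field correlations are bracketed too. For $i\ne j$ define
\begin{equation}
 B^{\rm st}_{ij}=-J_{ij}-\psi(\tanh J_{ij}),\qquad B^{\rm co}_{ij}=-J_{ij}-\psi(\chi_{ij}).
\end{equation}
In both cases fix the diagonal by $B_{ii}=1-\sum_{j\ne i}B_{ij}\chi_{ij}$. This is the on-diagonal
LR constraint of Refs.~\cite{Yasuda,RR17}, evaluated with the exact correlations.

\begin{corollary}
For every finite ferromagnet in zero field, $\chi\ge(B^{\rm st})^{-1}$. If $B^{\rm co}$ is positive
definite, then also $\chi\le(B^{\rm co})^{-1}$.
\end{corollary}

\pf For either matrix, $(B\chi)_{ii}=1$ and $(B\chi)_{ik}=\chi_{ik}+\sum_{j\ne i}B_{ij}\chi^{(i)}_{jk}$
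for $k\ne i$. So (\ref{eq:pinned}) says that $B^{\rm st}\chi\ge I\ge B^{\rm co}\chi$. A symmetric
matrix with nonpositive off-diagonal entries has a nonnegative inverse if it is positive definite,
or if it maps some positive vector to a positive vector~\cite{BP}. The matrix $B^{\rm st}$ does the
latter for the vector of row sums of $\chi$. Multiplying by the inverses gives the claim. \epf

The consistent method itself does not have access to the exact correlations, and must solve a
nonlinear system. Let $\Omega$ be a set of pairs containing all those with $J_{ij}\ne0$, and put
$C_{ij}=0$ outside $\Omega$. In zero field the Bethe equations of Ref.~\cite{RR} for an unmagnetized
solution are
\begin{equation}
 [Q^{-1}]_{ij}=C_{ij}\quad(ij\in\Omega),\qquad
 Q_{ii}=1+\sum_{j\ne i}\frac{C_{ij}^2}{1-C_{ij}^2},\qquad Q_{ij}=-J_{ij}-\psi(C_{ij}).
 \label{eq:rr}
\end{equation}
Their slack parameters are then $\lambda_{ij}=J_{ij}-\atanh C_{ij}$. A solution is stable if $Q$ is
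positive definite.

\begin{theorem}\label{thm:exist}
For finite $N$ and arbitrary real couplings, (\ref{eq:rr}) has a stable solution with all
$|C_{ij}|<1$.
\end{theorem}

The proof, in Appendix~\ref{app:exist}, is independent of Theorem~\ref{thm:main}. Reference~\cite{RR}
reports that the unmagnetized plaquette solution is lost at low temperature. On a finite graph this
cannot happen at the Bethe level.

\subsection{Inverse problem}

Given $\chi$, the naive mean-field and Sessak--Monasson estimates are $J^{\rm N}_{ij}=-K_{ij}$ and
$J^{\rm SM}_{ij}=-K_{ij}-\psi(\chi_{ij})$. Define, again from $\chi$ alone,
\begin{equation}
 E_{ik}=\sum_{j\ne i}\psi(\chi_{ij})\,\chi^{(i)}_{jk}.
\end{equation}

\begin{corollary}\label{cor:bars}
If $\chi$ is the exact correlation matrix of a finite zero-field ferromagnet, then for all $i\ne j$,
\begin{equation}
 \Big|J_{ij}-\tfrac12\big(J^{\rm N}_{ij}+J^{\rm SM}_{ij}\big)\Big|
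 \le\tfrac12\sum_{k\ne i}|K_{jk}|\,E_{ik}.
 \label{eq:bars}
\end{equation}
\end{corollary}

\pf Fix $i$ and put $x_j=\Phi_{ij}+\frac12\psi(\chi_{ij})$. This is the quantity inside the absolute
value. The right side of (\ref{eq:bracket}) is nonpositive, so
$|\sum_{j\ne i}x_j\chi^{(i)}_{jk}|\le\frac12E_{ik}$ for $k\ne i$. Since $\chi_{ii}=1$, the matrix
$\chi^{(i)}$ on $V\setminus\{i\}$ is a Schur complement of $\chi$. Its inverse is the restriction of
$K$ to $V\setminus\{i\}$, and applying this inverse gives (\ref{eq:bars}). \epf

The bound needs no knowledge of the graph, and no assumption on the degrees or the temperature. It
also covers nonnegative fields: add a spin $\sigma_0$ with $J_{0i}=H_i$, and take for $\chi$ the
matrix of second moments of $(1,\sigma_1,\dots,\sigma_N)$.

To see what controls $E$, let $\rho=\max_{i\ne j}\chi_{ij}$ and $q=\max_i\sum_{j\ne i}\chi_{ij}^4$.
Separate the term $j=k$, and use $\chi^{(i)}_{jk}\le\chi_{jk}$ and H\"older's inequality on the rest.
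This gives
\begin{equation}
 E_{ik}\le\psi(\chi_{ik})+\frac{q}{1-\rho^2}.
\end{equation}
The susceptibility does not appear. For example, $q$ is finite for correlations decaying as $1/r$ in
three dimensions, although the sums of $\chi_{ij}$, $\chi_{ij}^2$ and $\chi_{ij}^3$ all diverge.

\section{Discussion and Conclusion}

The pair term of the Sessak--Monasson formula was obtained by resumming a small-correlation
expansion~\cite{SM}, and again by imposing LR consistency~\cite{RR}. Theorem~\ref{thm:main} gives it a
nonperturbative meaning: it is the smallest function for which $m\le\chi[H+\psi(m)]$ holds in all
ferromagnets with nonnegative fields. The weighted overshoot of the consistent method, the error
bars, and the extremality of the Curie--Weiss equation of state all follow from
(\ref{eq:main}).

The results have limits. Theorem~\ref{thm:bracket} controls weighted sums, and we do not prove that
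$J^{\rm SM}_{ij}\le J_{ij}\le J^{\rm N}_{ij}$ for each pair. The error bars assume exact
correlations, and can be wide at low temperature. The bound (\ref{eq:pressure}) concerns the
dependence on a uniform field, not the value of the variational functional of Ref.~\cite{RR}.
Theorem~\ref{thm:exist} asserts neither uniqueness nor the existence of magnetized solutions.

Two questions seem natural. One is whether the plaquette formula of Ref.~\cite{RR} is also an
inequality. The other is whether the spontaneous magnetization of a homogeneous ferromagnet always
lies above the Curie--Weiss curve at the same $T/T_c$. That would be the optimal form of the bound
of Ref.~\cite{DT}, and our argument does not give it.

\appendix

\section{Derivation of the expansions (\ref{eq:expa}), (\ref{eq:expb}) and of the lower bound in
(\ref{eq:main})}
\label{app:currents}

Consider a finite graph with real edge weights $J_e$. A current $n$ assigns a nonnegative integer to
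each edge, and has weight $w(n)=\prod_eJ_e^{n_e}/n_e!$. Its source set $\partial n$ consists of the
vertices at which the incident values have an odd sum. Put
$\mathcal Z^X=\sum_{\partial n=X}w(n)$. For a pair of currents, write $x\leftrightarrow y$ if $x$ and
$y$ are joined by edges with $n_1+n_2>0$. The switching lemma~\cite{GHS,Aizenman} states that, for
$x\ne y$,
\begin{equation}
 \mathcal Z^X\mathcal Z^{\{x,y\}}
 =\sum_{\partial n_1=X\triangle\{x,y\},\ \partial n_2=\emptyset}
 w(n_1)\,w(n_2)\,\mathbf 1[x\leftrightarrow y],
 \label{eq:switch}
\end{equation}
where $\triangle$ is the symmetric difference. It is a counting identity for each fixed $n_1+n_2$,
and all sums converge absolutely. It therefore holds for weights of either sign.

\emph{Equation (\ref{eq:expb}).} Let $b_{kl}(A)$ be the total weight of the pairs of currents on $A$
that have $\partial n_1=\{k\}\triangle\{l\}$ and $\partial n_2=\emptyset$, and whose sum connects
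$A$. Put $b_{kl}(A)=0$ unless $k,l\in A$. This number is nonnegative and involves only the couplings
inside $A$.

We may assume $k,l\in U$, since otherwise both sides of (\ref{eq:expb}) vanish. Add to $U$ a vertex
$g$, joined to each $i\in U$ with weight $H_i$. Expanding the exponentials gives
$Z_U=\mathcal Z^\emptyset$, $Z_Um_k^U=\mathcal Z^{\{k,g\}}$ and
\[
 Z_U^2\chi^U_{kl}=\mathcal Z^{\{k\}\triangle\{l\}}\mathcal Z^\emptyset
 -\mathcal Z^{\{k,g\}}\mathcal Z^{\{l,g\}}.
\]
By (\ref{eq:switch}), this is the weight of the pairs with sources $\{k\}\triangle\{l\}$ and
$\emptyset$ in which $l\not\leftrightarrow g$. Let $A\subseteq U$ be the cluster of $l$. It contains
$k$, because each cluster contains an even number of sources of $n_1$. Edges leaving $A$ carry no
current. The currents inside $A$ contribute $b_{kl}(A)$. Those on $(U\setminus A)\cup\{g\}$ are
sourceless and otherwise free, and contribute $Z_{U\setminus A}(H)^2$. Summing over $A$ gives
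(\ref{eq:expb}).

\emph{Equation (\ref{eq:expa}).} Add a second vertex $o$, joined to each $i\in U$ with weight $f_i$
and not joined to $g$. A current without sources in $U$ has source set $\emptyset$ or $\{o,g\}$.
Reversing $f$ changes the sign of its weight exactly in the second case. So on this graph
$Z_U(H\pm f)=\mathcal Z^\emptyset\pm\mathcal Z^{\{o,g\}}$. By (\ref{eq:switch}), the product of these
two numbers is the weight of the sourceless pairs with $o\not\leftrightarrow g$.

Let $S\cup\{o\}$ be the cluster of $o$, and factorize as before. This gives (\ref{eq:expa}), where
$a_f(S)$ is the weight of the sourceless pairs on $S\cup\{o\}$ whose sum connects that set. It is
nonnegative, and involves only $f$ and the couplings inside $S$.

\emph{The lower bound in (\ref{eq:main}).} Let $H\ge0$ and work on $V\cup\{g\}$. Then
$Z^2m_k=\mathcal Z^{\{k,g\}}\mathcal Z^\emptyset$ is a sum of nonnegative terms. Let $A$ be the
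cluster of $k$ formed by the edges inside $V$. Keep only the terms in which exactly one edge $lg$
with $l\in A$ carries current. Summing the degrees over $A$ shows that $n_1$ is odd on this edge and
$n_2$ is even. The edge thus contributes $\sinh H_l\cosh H_l$, the inside of $A$ contributes
$b_{kl}(A)$, and the outside contributes $Z_{V\setminus A}^2$. Different pairs $(A,l)$ correspond to
disjoint sets of terms. By (\ref{eq:expb}),
\[
 m_k\ge\sum_l\chi_{kl}\sinh H_l\cosh H_l=\sum_l\chi_{kl}\,[H_l+\psi(\tanh H_l)].
\]

\section{Derivation of the equation of state bounds: Theorem~\ref{thm:eos}}
\label{app:eos}

For $c\ge0$ and $h>0$, the function $\atanh x-cx-h$ is convex on $[0,1)$, negative at $0$, and
diverges at $1$. It has exactly one zero, $M(c,h)$, and this zero increases with $c$.

(a) In a uniform field $m_k'(h)=\sum_l\chi_{kl}$. Since $\chi_{kl}\ge0$ and $\psi$ is increasing,
Theorem~\ref{thm:main} gives $m_k\le[h+\psi(m)]\,m_k'$. The function $m$ is the maximum of finitely
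many smooth functions, so it is locally Lipschitz. Wherever it is differentiable, $m'=m_k'$ for any
maximizing $k$. Hence, almost everywhere,
\begin{equation}
 c'(h)=\frac{d}{dh}\,\frac{\atanh m-h}{m}=\frac{[h+\psi(m)]\,m'-m}{m^2}\ge0.
\end{equation}
As $c$ is locally Lipschitz on $h>0$, it is nondecreasing.

For $h\to0$ we have $m=\chi_0h+o(h)$, so $c\to1-1/\chi_0$. This limit is nonnegative because
$\chi_0\ge1$. For $h\to\infty$ all spins tend to $+1$, and (\ref{eq:theta}) gives
$\atanh m_k-h\to\sum_lJ_{kl}$. Thus $c\to\hat J$. Since $m(h)=M(c(h),h)$, the bounds (\ref{eq:eos})
follow.

(b) When all sites are equivalent, $m(h)$ is the derivative of $N^{-1}\log Z(h)$. By (a),
$m(h)\ge M(c_0,h)$ for $h>h_0$, and $m(h)\le M(c_0,h)$ for $0<h<h_0$. Integrating from $h_0$ to $h$
gives (\ref{eq:pressure}) in both cases.

(c) Apply (a) to boxes increasing to $\mathbb Z^d$, with free boundary conditions. By Griffiths'
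inequalities and translation invariance, every magnetization in a box is at most the infinite-volume
value $m(h)$, while the magnetization at the origin converges to $m(h)$. So the maxima converge to
$m(h)$. In the same way, using monotone convergence, the maximal row sums of $\chi(0)$ and of $J$
converge to $\chi_0$ and $\hat J$. The monotonicity of $c$ and the bounds
$1-1/\chi_0\le c\le\hat J$ pass to the limit.

\section{Existence of a consistent solution: Theorem~\ref{thm:exist}}
\label{app:exist}

Replace $J$ by $tJ$ in (\ref{eq:rr}), with $0\le t\le1$. Let $\mathcal O$ be the set of
$(t,C)\in[0,1]\times(-1,1)^\Omega$ for which $Q$ is positive definite. It is relatively open. On
$\mathcal O$ put $G=Q^{-1}$ and $F_{ij}(t,C)=C_{ij}-G_{ij}$ for $ij\in\Omega$.

We use the homotopy invariance of the Brouwer degree in the following form~\cite{LS}. If the zero set
of the continuous map $F$ in $\mathcal O$ is compact, then the degree of $F(t,\cdot)$ on the slice of
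$\mathcal O$ at $t$ does not depend on $t$. It suffices to prove compactness, and that the degree at
$t=0$ is $1$.

\emph{Compactness.} At a zero of $F$, the identity $(QG)_{ii}=1$ and (\ref{eq:psi}) give
\begin{equation}
 Q_{ii}\,(1-G_{ii})=\sum_{j\ne i}C_{ij}\,(\atanh C_{ij}-tJ_{ij}).
 \label{eq:row}
\end{equation}
Let $L=\max_i\sum_j|J_{ij}|$. The right side is at least $-L$, and $Q_{ii}\ge1$. So $G_{ii}\le1+L$,
and every eigenvalue of $Q$ is at least $1/[N(1+L)]$.

Let $r$ be the largest of the $|C_{ij}|$, attained at the pair $ij\in\Omega$. Since
$r^2\le G_{ii}G_{jj}$, we may label the pair so that $G_{ii}\ge r$. Then (\ref{eq:row}) gives
\[
 r\atanh r-L\le(1-r)\,Q_{ii}\le(1-r)\Big(1+\frac{Nr^2}{1-r^2}\Big)\le1+N.
\]
So $r$ is bounded away from $1$. All zeros lie in a compact subset of $\mathcal O$, and hence form a
compact set.

\emph{The degree at $t=0$.} Here (\ref{eq:row}) gives $G_{ii}\le1$ for all $i$, so every entry of $G$
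has modulus at most $1$. With $r$ and $ij$ as above, $(QG)_{ij}=0$ yields
\[
 Q_{ii}\,r\le\sum_{k\ne i}|\psi(C_{ik})|\le r\,(Q_{ii}-1),
\]
so $r=0$. The only zero is $C=0$. Near it $Q=I+O(|C|^2)$, so the Jacobian of $F(0,\cdot)$ there is the
identity and the degree is $1$. It follows that $F(1,\cdot)$ has a zero, which is the required
solution.

\end{document}
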